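# On the time-uniform error of constrained particle filters for arbitrary observation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained particle filter (PF) simulates a hidden diffusion conditioned to lie in a compact set at each observation time. Erdogan, Lord and Miguez bounded its error uniformly in time, for stable filters with likelihoods bounded away from zero. Their Monte Carlo constant diverges as the sets grow. Under the same hypotheses, we show that the error has the exact order of $N^{-1/2}$ plus the posterior mass excluded by the constraint. We then dispense with stability and likelihood bounds, averaging over the data instead. Up to a logarithmic factor that cannot be removed, the largest bias over all observation models equals the probability that the signal violates the constraint within one mixing time of the constrained dynamics. The upper bound extends to sampling and discretisation errors. It applies to the stochastic Lorenz 96 model with partial Gaussian observations, at every noise level.

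## 1 Introduction

### 1.1 Motivation and background

Particle filters [11] approximate the conditional law $\pi_n$ of a hidden state by $N$ simulated samples. Erdogan, Lord and Miguez [8, 9] proposed to condition each simulated transition on landing in a compact set $\mathcal C_n^l$, where $l$ indexes the size of the sets. Their main result [9, Theorem 3] is

$$
\sup_{n\ge1,\ |f|\le1}\|\pi_n(f)-\hat\pi_n^{l,N}(f)\|_p\le c\,\frac{1-\varepsilon^l}{\varepsilon^l}+\frac{c_p\|g\|_\infty}{\zeta\gamma_l^3\sqrt N}. \tag{1}
$$

Here $1-\varepsilon^l$ bounds the probability of leaving the constraint in one step from its worst point, and the likelihoods lie between $\zeta>0$ and $\|g\|_\infty$. The minorisation constant $\gamma_l$ vanishes as the sets exhaust $\mathbb R^d$. The filter is assumed to forget all initial laws at a common summable rate. These hypotheses exclude linear Gaussian observations, and hence the Lorenz 96 example of [9]. Time discretisation is treated there on finite horizons only.

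Other time-uniform results on non-compact spaces have different restrictions.

- Truncation of the likelihood [13, 18] requires sufficiently informative observations. The reshaped kernels of [1] give errors controlled by the excluded posterior mass, but they are built from the exact filter.
- Robustness to a wrong kernel has been proved for nearly uninformative observations [16] and for uniformly contracting signals [10].
- For standard PFs, [6, 21] control asymptotic variances, and [20] gives time-averaged consistency without a rate.
- Del Moral and Gerber [2] show that local errors of size $u$ cause a global error of order $u\log(1/u)$, provided the likelihoods confine the state and the data satisfy a uniform compatibility condition. Their PF bounds grow with the horizon.
- Del Moral, Gerber and Jasra [3] obtain the time-uniform rate $N^{-1/2}$ for time-homogeneous Feynman–Kac models, whose potential does not change with the data.

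### 1.2 Contributions

We first work under the hypotheses of (1). Theorem 1 removes $\gamma_l$ and replaces $1-\varepsilon^l$ by the posterior mass outside the constraint. Both terms have matching lower bounds.

Our main results, Theorems 2 and 3, concern the error averaged over data generated by the model. They assume neither filter stability nor that $\varepsilon^l$ is close to one. Theorem 2 bounds the worst-case bias from above and below, for constraints of any shape. Its constant is the same for all positive likelihoods, whatever their dimension, regularity or noise level. Theorem 3 adds sampling and discretisation errors, in which the likelihood enters through a single integral.

For the stochastic Lorenz 96 model, the bias is within logarithmic factors of the least possible for any approximation supported on the constraint. The algorithm of [9], with Euler–Maruyama steps, converges at a polynomial rate uniformly in time. A small modification attains $N^{-1/2}$ up to logarithms. In contrast, for a stable linear diffusion constrained to growing squares, the worst-case bias need not vanish at all.

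We use the telescoping argument of [4] and the two-copy coupling of [5, 15]. The new steps are the comparison over one mixing time, the observation models that yield the lower bound, and a change of measure that makes the particle error bound itself.

### 1.3 Organization of the paper

Section 2 sets up the problem. Section 3 states the error bounds and Section 4 applies them to examples. All proofs are in Section 5, and Section 6 concludes.

## 2 Filtering in discretely-observed diffusions

### 2.1 State space models

The signal is a Markov chain $X_n$ on $\mathcal X\subseteq\mathbb R^d$, with initial law $\pi_0$ and kernels $K_n(x,dz)=k_n(x,z)\,dz$, where $k_n>0$. The leading case is an Itô diffusion sampled at the observation times.

Given the signal, the observations $Y_n$, $n\ge1$, are independent. Each has a density $g_n(X_n,y)>0$ with respect to a $\sigma$-finite measure $dy$ on a standard Borel space. We call any such measurable family $g=\{g_n\}$ an *observation model*, and abbreviate $g_n(x)=g_n(x,Y_n)$.

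Test functions $f$ are measurable and take values in $[0,1]$. For probability measures we write

$$
\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|,\qquad H^2(\mu,\mu')=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2 .
$$

Recall that $\|\mu-\mu'\|^2\le H^2(\mu,\mu')\le \mathrm{KL}(\mu\,|\,\mu')$. Moreover, $H^2$ is jointly convex and does not increase under Markov kernels.

### 2.2 Bayesian filtering

Let $\Psi_n(\mu)(f)=\mu(g_nf)/\mu(g_n)$. The law $\xi_n$ of $X_n$ given $Y_{1:n-1}$ and the law $\pi_n$ of $X_n$ given $Y_{1:n}$ satisfy

$$
\xi_n=K_n\pi_{n-1},\qquad \pi_n=\Psi_n(\xi_n)=:\Phi_n(\pi_{n-1}).
$$

We put $\Phi_{j:n}=\Phi_n\circ\dots\circ\Phi_{j+1}$, with $\Phi_{n:n}$ the identity.

### 2.3 Particle filters

**Algorithm 1.** Given an initial law $\hat\pi_0$ and simulation kernels $\tilde K_n$, draw $x_0^1,\dots,x_0^N$ independently from $\hat\pi_0$. For $n\ge1$:

1. Draw $\bar x_n^i\sim\tilde K_n(x_{n-1}^i,\cdot)$ independently, and set $\eta_n=N^{-1}\sum_i\delta_{\bar x_n^i}$.
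2. Compute the weighted measure $\bar\pi_n=\Psi_n(\eta_n)$.
3. Draw $x_n^1,\dots,x_n^N$ independently from $\bar\pi_n$.

The output at time $n\ge0$ is $\hat\pi_n^N=N^{-1}\sum_i\delta_{x_n^i}$.

## 3 Particle filters on constrained models

### 3.1 Constrained models

Let $\mathcal C_n\subseteq\mathcal X$ be compact, with $\pi_0(\mathcal C_0)>0$ and volume $|\mathcal C_n|>0$ for $n\ge1$. Set $\hat\pi_0=\pi_0(\cdot\mid\mathcal C_0)$. For $\alpha\in[0,1/2]$, let $\hat K_n$ be the kernel from $\mathcal C_{n-1}$ to $\mathcal C_n$ with density

$$
\hat k_n(x,z)=(1-\alpha)\frac{k_n(x,z)}{K_n(x,\mathcal C_n)}+\frac{\alpha}{|\mathcal C_n|},\qquad z\in\mathcal C_n. \tag{2}
$$

The model of [9] is the case $\alpha=0$. Taking $\alpha>0$ adds uniformly placed particles, a device familiar from robot localisation [19].

The *constrained filter* is $\hat\pi_n=\Psi_n(\hat K_n\hat\pi_{n-1})$. The *constrained PF* is Algorithm 1 with $\tilde K_n=\hat K_n$, or with an approximation $\tilde K_n$ that also maps $\mathcal C_{n-1}$ into $\mathcal C_n$.

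### 3.2 Stable filters with fixed observations

In this subsection the data are fixed, and the sets $\mathcal C_n$ may depend on them. We take $\alpha=0$ and $\tilde K_n=\hat K_n$. The following conditions are among the hypotheses of (1), with $G=\|g\|_\infty/\zeta$.

**Assumption 1.**

- There is $G<\infty$ with $\sup g_n\le G\inf g_n$ for every $n$.
- For all $\mu,\mu'$ and $j\le n$, $\|\Phi_{j:n}(\mu)-\Phi_{j:n}(\mu')\|\le r_{n-j}\|\mu-\mu'\|$, where $S:=\sum_{i\ge0}r_i<\infty$.
- $\pi_0(\mathcal C_0)\ge\varepsilon$, and $K_n(x,\mathcal C_n)\ge\varepsilon$ for all $n\ge1$ and $x\in\mathcal C_{n-1}$.

**Theorem 1.** *Let Assumption 1 hold, and put*

$$
\omega=\sup_{n\ge0}\pi_n(\mathcal C_n^c),\qquad \mathcal E_p=\sup_{n\ge0}\sup_f\|\pi_n(f)-\hat\pi_n^N(f)\|_p .
$$

*There is $c<\infty$, depending only on $G$ and $S$, such that for all $p\ge1$ and $N\ge1$,*

$$
\mathcal E_p\le c\big(1-\varepsilon+\sqrt{p/N}\big).
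$$

*If $1-\varepsilon\le1/(2c)$, then*

$$
\max\Big\{\omega,\ \frac1{7\sqrt N}\Big\}\le\mathcal E_p\le2c\big(\omega+\sqrt{p/N}\big).
$$

Since $\varepsilon^l\to1$ in [9], the two-sided estimate applies there for all large $l$.

### 3.3 Approximation errors for arbitrary observation models

From now on $\mathcal X=\mathbb R^d$ and the sets $\mathcal C_n$ are deterministic. The expectation $\mathbb E$ includes the observations, which come from the *unconstrained* model. We replace Assumption 1 by a condition on the signal alone.

**Assumption 2.** There are a Borel set $D$ and $\theta\in(0,1]$ such that, for every $n$,

$$
\mathbb P(X_n\notin D)\le2^{-8},\qquad k_n(x,z')\ge\theta\,k_n(x,z)\quad\text{for all }x,z,z'\in D.
$$

This holds whenever the laws of $X_n$ are tight and the $k_n$ are bounded above and away from zero on compact sets, uniformly in $n$.

Write $\hat K_{j:n}$ for the constrained transition from time $j$ to time $n$. Define

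$$
\begin{aligned}
\gamma&=\inf\big\{\hat k_n(x,z)/\hat k_n(x',z):\ n\ge1,\ x,x'\in\mathcal C_{n-1},\ z\in\mathcal C_n\big\},\\
\tau&=\min\big\{t\ge1:\ \|\hat K_{n:n+t}(x,\cdot)-\hat K_{n:n+t}(x',\cdot)\|\le\tfrac14\ \text{ for all } n\ge0,\ x,x'\in\mathcal C_n\big\},\\
\Delta&=\alpha\tau+\sup_{n\ge0}\mathbb P\big(X_j\notin\mathcal C_j\text{ for some }n\le j<n+\tau\big),\\
\Lambda&=\log\big(e+1/(\gamma\Delta)\big).
\end{aligned}
$$

We assume $\gamma>0$, as holds in [9]. Then the mixing time $\tau$ is finite. For $\alpha=0$, $\Delta$ is the probability that the true signal violates the constraint within one mixing time.

**Theorem 2.** *Let Assumption 2 hold, and let*

$$
\mathcal B=\sup_g\ \sup_{n\ge0}\ \mathbb E\|\pi_n-\hat\pi_n\|,
$$

*where the first supremum is over all observation models. Then $\mathcal B\le C\Lambda\Delta$, where $C$ depends only on $\theta$. If $\alpha=0$ and neither $K_n$ nor $\mathcal C_n$ depends on $n$, then*

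$$
\frac{\Delta}{17}\le\mathcal B\le C\Lambda\Delta. \tag{3}
$$

Section 4.2 shows that each side of (3) is attained up to a constant.

### 3.4 Sampling and discretisation errors

Suppose that $\hat k_n(x,z)\le\bar k_n(z)$ for $x\in\mathcal C_{n-1}$, and $g_n(x,y)\le\bar g_n(y)$ for $x\in\mathcal C_n$. Put

$$
\kappa=\sup_n\int_{\mathcal C_n}\bar k_n(z)\,dz,\qquad \chi=\sup_n\int\bar g_n(y)\,dy,\qquad \beta=\sup_{n,\ x\in\mathcal C_{n-1}}H\big(\tilde K_n(x,\cdot),\hat K_n(x,\cdot)\big).
$$

Note that $\kappa,\chi\ge1$, and that $\beta=0$ for exact simulation. Let

$$
\mathcal E=\sup_{n\ge1}\sup_f\mathbb E|\pi_n(f)-\hat\pi_n^N(f)|,
$$

where $f$ may also depend measurably on $Y_{1:n}$.

**Theorem 3.** *Let Assumption 2 hold and set $\rho=\sqrt{\kappa\chi/N}+\beta$. For every observation model and every $N\ge1$,*

$$
\mathcal E\le C\Big(\Lambda\Delta+\Lambda\tau\rho+\frac{(\Lambda\tau\rho)^2}{\gamma}\Big), \tag{4}
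$$

*where $C$ depends only on $\theta$.*

The factor $\sqrt\chi$ takes the place of $\|g\|_\infty/\zeta$ in (1). It is finite for additive Gaussian noise whenever the observation function is uniformly bounded on the sets $\mathcal C_n$. With exact simulation, the factor $1/\gamma$ multiplies only a term of order $1/N$.

## 4 Examples

### 4.1 Stochastic Lorenz 96 model

Let $d\ge4$ and $\sigma_x>0$. With cyclic indices, consider

$$
dX(t)=a(X(t))\,dt+\sigma_x\,dW(t),\qquad a(x)=b(x)-x+F\mathbf 1,\qquad b_i(x)=x_{i-1}(x_{i+1}-x_{i-2}).
$$

Let $X_n=X(nT)$ for a fixed $T>0$, and assume $\pi_0(e^{c|x|^2})<\infty$ for some $c>0$. Take $\mathcal C_n=\{|x|\le l\}$ and put $\omega_l=\sup_n\mathbb P(|X_n|>l)$. Any approximation supported on this ball has time-uniform mean total variation error at least $\omega_l$.

For the PF, define $\tilde K$ by (2), with $K$ replaced by the Euler–Maruyama kernel $K^h$ of step $h$, where $T/h\in\mathbb N$. The conditioning is done by rejection.

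**Corollary 1.** *For this model, the following hold.*

*(a) For $\alpha=0$ and all large $l$,*

$$
e^{-Cl^2}\le\omega_l\le\mathcal B\le C\,l^2(\log l)\,\omega_l\le e^{-cl^2}.
$$

*(b) Let $Y_n=m(X_n)+\sigma_yU_n$, where $U_n\sim\mathcal N(0,I_{d_y})$ and $m$ is measurable with polynomial growth. Suppose that*

$$
N_{\rm e}=\min\{N\min(1,\sigma_y)^{d_y},\ 1/h\}
$$

*exceeds a fixed threshold. Choosing $l^2$ to be a suitable multiple of $\log N_{\rm e}$ gives*

$$
\mathcal E\le CN_{\rm e}^{-c}\quad\text{if }\alpha=0,\qquad\qquad \mathcal E\le\frac{(\log N_{\rm e})^C}{\sqrt{N_{\rm e}}}\quad\text{if }\alpha=N_{\rm e}^{-1/2}.
$$

*The expected number of rejections per particle and step is at most $C$. The threshold and the constants $c,C>0$ do not depend on $N$, $h$ or $\sigma_y$.*

*(c) If $m$ is linear and surjective and $N\sigma_y^{d_y}\to0$, then $\mathcal E\to1$, for any choice of $l$, $\alpha$ and $h$.*

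Thus a single step needs of order $\sigma_y^{-d_y}$ particles, and the same order suffices for an infinite horizon.

### 4.2 Sharpness of the bias estimate

Take $\alpha=0$. If $K(x,\cdot)=\pi_0$ for all $x$, then $\tau=1$ and $\hat\pi_n=\pi_n(\cdot\mid\mathcal C)$, so $\mathcal B=\Delta$. The lower bound in (3) therefore has the right order. The next result shows that neither $\Lambda$ nor the mixing time can be left out of the upper bound.

**Proposition 1.** *(a) Let $v_l$ be a nondecreasing sequence with $l\le v_l\le2^l$. There are a homogeneous signal satisfying Assumption 2 and intervals $\mathcal C^l\uparrow\mathbb R$ such that, as $l\to\infty$,*

$$
\Delta\asymp2^{-l},\qquad \mathcal B\asymp\Lambda\Delta\asymp v_l2^{-l}.
$$

*(b) There is a stationary planar Ornstein–Uhlenbeck process, observed at equally spaced times, for which the squares $\mathcal C^l=[-l,l]^2$ give $\liminf_{l\to\infty}\mathcal B\ge1/17$.*

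In (b) the excluded mass is $O(e^{-cl^2})$, but the conditioned chain sticks to two corners of the square. The effect resembles overflow oscillations in digital filters [7]. The balls of Section 4.1 avoid it because they are sublevel sets of a Lyapunov function, a choice known to work for truncations of Markov chains [14].

## 5 Proofs

### 5.1 Ancillary results

**Lemma 1.** *Let $P,Q$ be laws of a pair $(U,Y)$. Denote their $Y$-marginals by $P_Y,Q_Y$ and their conditional laws given $Y=y$ by $P^y,Q^y$. Then*

$$
\int\|P^y-Q^y\|\,P_Y(dy)\le2\|P-Q\|,\qquad \int\|P^y-Q^y\|^2P_Y(dy)\le H^2(P,Q).
$$

*Proof.* The first integral is the distance between $P$ and $P_Y(dy)Q^y(du)$. It is therefore at most $\|P-Q\|+\|Q_Y-P_Y\|\le2\|P-Q\|$.

Let $p,q$ be densities of $P_Y,Q_Y$, and let $A(y)=\int\sqrt{dP^y\,dQ^y}$. By Cauchy–Schwarz, $\|P^y-Q^y\|^2\le1-A(y)^2$. Also,

$$
H^2(P,Q)=\int(p+q-2A\sqrt{pq})\ge\int p\,(1-A^2).\qquad\square
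$$

For $j\ge1$ and a probability measure $\mu$ on $\mathcal C_j$, let $\hat P_j^\mu$ be the law of $(X_i,Y_i)_{i\ge j}$ when $X_j\sim\mu$ and the signal has kernels $\hat K_i$. We extend this linearly to finite measures $\mu$. Let $\Theta_{j:n}(\mu)$ be the conditional law of $X_n$ given $Y_{j:n-1}$ under $\hat P_j^\mu$. Thus $\Theta_{j:n}$ is the composition of the maps $\mu\mapsto\hat K_{i+1}\Psi_i(\mu)$ for $j\le i<n$.

Mark each time independently with probability $\alpha$, independently of everything else. Let $\Omega_{j:n}$ be the event that every $i\in[j,n]$ is unmarked and has $X_i\in\mathcal C_i$. By the definitions,

$$
\mathbb P(\Omega_{j:n}^c)\le\Big\lceil\frac{n-j+1}{\tau}\Big\rceil\Delta,\qquad (1-\alpha)\mathbf 1_{\mathcal C_i}(z)K_i(x,dz)\le\hat K_i(x,dz). \tag{5}
$$

So the true transitions, restricted to this event, are dominated by the constrained ones.

**Lemma 2.** *Let Assumption 2 hold and $\Delta\le2^{-8}$. Let $n=j+M$, where $M=4\tau q$ and $q\ge1$ is an integer. If $\mu,\mu'$ are probability measures on $\mathcal C_j$ with $\mu'\ge\gamma\mu$, then for every observation model,*

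$$
\hat E_j^\mu\|\Theta_{j:n}(\mu)-\Theta_{j:n}(\mu')\|\le(1-\theta^2)^{2q}+2\gamma^{-1}e^{1-q/16}.
$$

*Proof.* Put $s=4\tau$, and let $\lambda_i$ be the law of $X_i$ conditioned on $\mathcal C_i$. By (5),

$$
(\hat K_{i:i+s}\lambda_i)(D)\ge\mathbb P(X_{i+s}\in D,\ \Omega_{i:i+s})\ge1-2^{-8}-5\Delta .
$$

The Dobrushin coefficient of $\hat K_{i:i+s}$ is at most $4^{-4}$. Hence $\hat K_{i:i+s}(x,D^c)\le1/32$ for all $x\in\mathcal C_i$.

Let $Z$ count the $i\in[j,n]$ with $X_i\notin D$, and call a path *bad* if $Z>M/8$. Split the indices $j+s,\dots,n$ into $s$ residue classes, each with at most $q$ elements. By the Markov property, the count $Z'$ in one class satisfies

$$
\hat E e^{Z'}\le(1+(e-1)/32)^q\le e^{q/16}.
$$

The first $s$ indices contribute at most $s$ to $Z$, so Jensen's inequality gives $\hat Ee^{Z/s}\le e^{1+q/16}$. Therefore, for every initial law,

$$
\hat P_j(\text{bad})\le e^{1-q/16}. \tag{6}
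$$

Next we use the two-copy argument of [5, 15]. Fix the observations. Let $\Pi,\Pi'$ be the posterior laws of the path $X_{j:n}$ for the priors $\mu,\mu'$. Their product is proportional to

$$
\mu(dx_j)\mu'(dx'_j)\prod_{i=j}^{n-1}g_i(x_i)g_i(x_i')\prod_{i=j+1}^nw_i\,dx_i\,dx'_i,\qquad w_i=\hat k_i(x_{i-1},x_i)\hat k_i(x'_{i-1},x'_i).
$$

Set $u_i=\min\{w_i,\ \hat k_i(x_{i-1},x'_i)\hat k_i(x'_{i-1},x_i)\}$ and expand

$$
\prod_iw_i=\prod_i(w_i-u_i)+\sum_i\Big[\prod_{t<i}(w_t-u_t)\Big]u_i\Big[\prod_{t>i}w_t\Big].
$$

Exchange $x_t$ and $x'_t$ for all $t\ge i$. This preserves the $i$-th summand and the likelihood factor, and changes the sign of $f(x_n)-f(x'_n)$. So only the first product contributes to the integral of that difference.

If $x_{i-1},x_i,x'_{i-1},x'_i$ all lie in $D$, then $u_i\ge\theta^2w_i$, by (2) and Assumption 2. When neither path is bad, this happens for at least $M/2\ge2q$ indices. Thus

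$$
\|\Theta_{j:n}(\mu)-\Theta_{j:n}(\mu')\|\le(1-\theta^2)^{2q}+\Pi(\text{bad})+\Pi'(\text{bad}).
$$

Finally, $\hat E_j^\mu\Pi(\text{bad})=\hat P_j^\mu(\text{bad})$. Since $\hat P_j^\mu\le\gamma^{-1}\hat P_j^{\mu'}$, we also have $\hat E_j^\mu\Pi'(\text{bad})\le\gamma^{-1}\hat P_j^{\mu'}(\text{bad})$. Now apply (6). $\square$

### 5.2 Proof of Theorem 1

For random probability measures, let $d_p(\mu,\mu')=\sup_f\|\mu(f)-\mu'(f)\|_p$. Fix $j\le n$ and $f$, and put

$$
L(x)=\prod_{i=j+1}^n\big[K_i\Phi_{j:i-1}(\delta_x)\big](g_i),\qquad \phi(x)=\Phi_{j:n}(\delta_x)(f).
$$

The function $L$ is the likelihood of $Y_{j+1:n}$ given $X_j=x$, so $\Phi_{j:n}(\mu)(f)=\mu(L\phi)/\mu(L)$. The values of its $i$-th factor at two points have ratio at most $1+Gr_{i-1-j}$. Hence $\sup L\le e^{GS}\inf L$. After subtracting a constant, we may assume $0\le\phi\le r_{n-j}$. The identity

$$
\frac{\mu'(L\phi)}{\mu'(L)}-\frac{\mu(L\phi)}{\mu(L)}=\frac1{\mu'(L)}\Big[(\mu'-\mu)(L\phi)-\frac{\mu(L\phi)}{\mu(L)}(\mu'-\mu)(L)\Big]
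$$

then gives

$$
d_p(\Phi_{j:n}(\mu),\Phi_{j:n}(\mu'))\le2e^{GS}r_{n-j}\,d_p(\mu,\mu'). \tag{7}
$$

The same identity shows that $\Psi_j$ is $2G$-Lipschitz for $d_p$.

By Hoeffding's inequality, each sampling or resampling step has $d_p$-error at most $c_0\sqrt{p/N}$, with $c_0$ universal. On $\mathcal C_{j-1}$, the distance $\|\hat K_j(x,\cdot)-K_j(x,\cdot)\|$ equals $q_j(x):=\mathbf 1_{\mathcal C_{j-1}}(x)K_j(x,\mathcal C_j^c)$. Therefore

$$
d_p\big(\hat\pi_j^N,\Phi_j(\hat\pi_{j-1}^N)\big)\le3Gc_0\sqrt{p/N}+2G\|\hat\pi_{j-1}^N(q_j)\|_p .
$$

We have $0\le q_j\le1-\varepsilon$ and $\pi_{j-1}(q_j)\le\xi_j(\mathcal C_j^c)\le G\omega$. So the last norm is at most $\min\{1-\varepsilon,\ G\omega+(1-\varepsilon)\mathcal E_p\}$. Also, $\|\hat\pi_0-\pi_0\|\le\min\{1-\varepsilon,\omega\}$. Telescoping over $j$ with (7), we obtain

$$
\mathcal E_p\le c\Big(\sqrt{p/N}+\min\{1-\varepsilon,\ \omega+(1-\varepsilon)\mathcal E_p\}\Big).
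$$

Both upper bounds follow.

The choice $f=\mathbf 1_{\mathcal C_n^c}$ gives $\mathcal E_p\ge\omega$. For the other lower bound, partition $\mathcal X$ into $2N$ cells of equal $\pi_1$-mass. At least $N$ cells contain no particle. Let $f$ equal $0$ or $1$ on each cell according to independent fair coins. By Khintchine's inequality, the error averaged over the coins is at least

$$
\frac1{2\sqrt3}\Big(\frac{N}{(2N)^2}\Big)^{1/2}\ge\frac1{7\sqrt N}.
$$

Hence some fixed $f$ has at least this mean error. $\square$

### 5.3 Proof of Theorem 3 and of the upper bound in Theorem 2

We may assume $\Delta\le2^{-8}$, since otherwise both bounds are trivial.

Let $\mathcal G_j$ be generated by $Y_{1:j-1}$ and by the algorithm up to the computation of $\bar\pi_{j-1}$. Here $\bar\pi_0=\hat\pi_0$ and $\mathcal G_1$ is trivial. Put

$$
\mu_j=\hat K_j\bar\pi_{j-1},\qquad\tilde\mu_j=\tilde K_j\bar\pi_{j-1},\qquad\bar e=\sup_{j\ge1}\mathbb E\|\xi_j-\mu_j\|.
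$$

Given $\mathcal G_j$, the state $X_{j-1}$ has law $\pi_{j-1}$. The particles $\bar x_j^i$ are then i.i.d. with law $\tilde\mu_j$, and independent of the signal, the marks and the later observations. Define also

$$
\xi_j^\circ=\mathbb P(X_j\in\cdot\,,\ \Omega_{j-1:j}\mid\mathcal G_j),\qquad\xi_j^*=\hat K_j\big[\pi_{j-1}(\cdot\mid\mathcal C_{j-1})\big].
$$

By (5) and the definition of $\gamma$,

$$
\xi_j^\circ\le\xi_j,\qquad\xi_j^\circ\le\xi_j^*\le\mu_j/\gamma, \tag{8}
$$

$$
\mathbb P\big((X_{j:n},Y_{j:n-1})\in\cdot\,,\ \Omega_{j-1:n}\mid\mathcal G_j\big)\le\hat P_j^{\xi_j^\circ}\big((X_{j:n},Y_{j:n-1})\in\cdot\big). \tag{9}
$$

*Step 1: the local error under the algorithm's own forecast.* Let $J\mu$ be the law of $(Y_j,X_{j+1})$ under $\hat P_j^\mu$. Its density is

$$
J\mu(y,z)=\int\mu(dx)\,g_j(x,y)\hat k_{j+1}(x,z).
$$

Given $\mathcal G_j$, the variable $J\eta_j(y,z)$ has mean $J\tilde\mu_j(y,z)$ and variance at most $N^{-1}\bar g_j(y)\bar k_{j+1}(z)J\tilde\mu_j(y,z)$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, integration yields

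$$
\mathbb E[H^2(J\eta_j,J\tilde\mu_j)\mid\mathcal G_j]\le\kappa\chi/N.
$$

Convexity and contraction give $H(J\tilde\mu_j,J\mu_j)\le\beta$. Hence

$$
\mathbb E[H^2(J\eta_j,J\mu_j)\mid\mathcal G_j]\le\rho^2. \tag{10}
$$

Fix $n>j$ and let $R_j=\|\Theta_{j:n}(\eta_j)-\Theta_{j:n}(\mu_j)\|$. Given $\mathcal G_j$, let $t_j(x)$ be the mean of $R_j$ when $Y_{j:n-1}$ is drawn from $\hat P_j^{\delta_x}$, independently of $\eta_j$.

The law of $(X_n,Y_{j:n-1})$ under $\hat P_j^\mu$ is the image of $J\mu$ under a Markov kernel that does not depend on $\mu$. The second inequality of Lemma 1, Jensen's inequality and (10) therefore give

$$
\mu_j(t_j^2)\le\rho^2. \tag{11}
$$

*Step 2: passage to the true observations.* By (8), the measure $(\xi_j^\circ-\mu_j)_+$ has mass at most $\|\xi_j-\mu_j\|$ and is dominated by $\mu_j/\gamma$. Using (9), Cauchy–Schwarz and (11),

$$
\mathbb E[\mathbf 1_{\Omega_{j-1:n}}R_j\mid\mathcal G_j]\le\xi_j^\circ(t_j)\le\mu_j(t_j)+(\xi_j^\circ-\mu_j)_+(t_j)\le\rho+\rho\sqrt{\|\xi_j-\mu_j\|/\gamma}.
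$$

Taking expectations,

$$
\mathbb E[\mathbf 1_{\Omega_{j-1:n}}R_j]\le\rho+\rho\sqrt{\bar e/\gamma}. \tag{12}
$$

*Step 3: closing the estimate.* Choose $q=\lceil C_\theta\Lambda\rceil$, with $C_\theta$ so large that the bound in Lemma 2 is at most $\Delta$. Put $M=4\tau q$, $i=\max(1,n-M)$ and $\Omega=\Omega_{i-1:n}$. By (5), $\mathbb P(\Omega^c)\le(4q+2)\Delta$.

Since $\mu_{j+1}=\Theta_{j:j+1}(\eta_j)$, telescoping gives

$$
\|\xi_n-\mu_n\|\le\|\xi_n-\Theta_{i:n}(\xi_i^*)\|+\mathbf 1_{\Omega^c}+\mathbf 1_\Omega\|\Theta_{i:n}(\xi_i^*)-\Theta_{i:n}(\mu_i)\|+\mathbf 1_\Omega\sum_{j=i}^{n-1}R_j .
$$

By (8) and (9), the true law of $(X_n,Y_{i:n-1})$ given $\mathcal G_i$ is within $\mathbb P(\Omega^c\mid\mathcal G_i)$ of its law under $\hat P_i^{\xi_i^*}$. By Lemma 1, the first term has mean at most $2\mathbb P(\Omega^c)$.

The third term vanishes if $i=1$, because $\xi_1^*=\mu_1$. Otherwise its mean is at most $\Delta$, by (8), (9) and Lemma 2. Applying (12) to the last term and taking the supremum over $n$, we find

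$$
\bar e\le C\Lambda\Delta+M\rho+M\rho\sqrt{\bar e/\gamma}.
$$

The final term is at most $\bar e/2+M^2\rho^2/(2\gamma)$. Hence

$$
\bar e\le2C\Lambda\Delta+2M\rho+M^2\rho^2/\gamma. \tag{13}
$$

*Step 4: the last update.* Let $J_f\mu$ be the law of $(U,Y_n)$, where $X_n\sim\mu$ and $U$ is conditionally Bernoulli with parameter $f(X_n)$. Its conditional law given $Y_n$ is Bernoulli with parameter $\Psi_n(\mu)(f)$. This remains true when $f$ depends on the data.

The calculation leading to (10), with $2$ in place of $\kappa$, gives $\mathbb EH(J_f\eta_n,J_f\mu_n)\le2\rho$. Apply Lemma 1 to $J_f\xi_n$ and $J_f\eta_n$, conditionally on $\mathcal G_n$ and $\eta_n$. This gives

$$
\mathbb E|\pi_n(f)-\bar\pi_n(f)|\le2\bar e+4\rho.
$$

Resampling adds at most $N^{-1/2}\le\rho$. With (13), this proves (4).

For the exact constrained filter, repeat Step 3 with $\mu_j=\eta_j=\hat K_j\hat\pi_{j-1}$ and $\mathcal G_j=\sigma(Y_{1:j-1})$. Then $R_j=0$, so $\bar e\le C\Lambda\Delta$. Lemma 1 gives $\mathbb E\|\pi_n-\hat\pi_n\|\le2\bar e$ for $n\ge1$, and $\|\pi_0-\hat\pi_0\|\le\Delta$. No constant depends on $g$. $\square$

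### 5.4 Proof of the lower bound in Theorem 2

Let $t=\max(\tau-2,0)$. We claim that there are sets $A_0,A_1\subset\mathcal C$ of positive volume such that

$$
\|\hat K^s\mu_0-\hat K^s\mu_1\|\ge\tfrac14\qquad\text{whenever }0\le s\le t\text{ and }\mu_0(A_0)=\mu_1(A_1)=1. \tag{14}
$$

For $t=0$, any two disjoint sets will do. Otherwise, by minimality of $\tau$, there are $x,x'\in\mathcal C$ and a set $E$ with

$$
\hat K^{t+1}(x,E)-\hat K^{t+1}(x',E)>1/4.
$$

Since $\hat K$ has a density, the function $\hat K^t(\cdot,E)$ has essential oscillation greater than $1/4$ on $\mathcal C$. Take $A_0$ and $A_1$ to be sets where it is close to its essential infimum and supremum. This gives (14) for $s=t$, and contraction gives it for smaller $s$.

For $i\in\{0,1\}$ and $u\in(0,1)$, consider binary observations with

$$
\mathbb P(Y_n=1\mid X_n=x)=\begin{cases}1-u,&x\notin\mathcal C,\\ u,&x\in A_i,\\ u^2,&x\in\mathcal C\setminus A_i.\end{cases}
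$$

Fix $n$ and let $u\downarrow0$. The law of $Y_{1:n}$ tends to that of $I_{1:n}$, where $I_j=\mathbf 1\{X_j\notin\mathcal C\}$. For each of the finitely many observation strings, the following limits hold in total variation.

- The true filter tends to the law of $X_n$ given $I_{1:n}$. This does not depend on $i$.
- The constrained update tends to the identity when $Y_j=0$, and to conditioning on $A_i$ when $Y_j=1$.

If the last $1$ in the string occurs at a time $j\ge n-t$, then by (14) the two limiting constrained filters are at least $1/4$ apart. The triangle inequality gives

$$
2\mathcal B\ge\tfrac14\,\mathbb P\big(X_j\notin\mathcal C\text{ for some }\max(1,n-t)\le j\le n\big).
$$

Also, $\mathcal B\ge\|\pi_0-\hat\pi_0\|=\mathbb P(X_0\notin\mathcal C)$. Since $2(t+1)\ge\tau$, any $\tau$ consecutive times are covered by time $0$ and two of these windows. Hence $\Delta\le(1+8+8)\mathcal B$. $\square$

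### 5.5 Proof of Corollary 1

The field $b$ is homogeneous quadratic, with $x\cdot b(x)=0$ and $\operatorname{div}b=0$. Throughout, $l$ is large and $\alpha l^2\le1$.

*Moments.* Let $V(x)=1+|x|^2$. Since $x\cdot a(x)\le C-|x|^2/2$, Itô's formula gives non-explosion and

$$
KV\le e^{-T}V+C,\qquad\sup_{t\le T}\mathbb E_x|X(t)|^8\le CV(x)^4,\qquad\sup_n\mathbb Ee^{c|X_n|^2}<\infty .
$$

By Markov's inequality, $K(x,\mathcal C)\ge c$ on $\mathcal C$ and $\omega_l\le Ce^{-cl^2}$.

*Transition density.* We show that a version of the density satisfies

$$
e^{-C(1+|x|^2+|z|^2)}\le k(x,z)\le C. \tag{15}
$$

The upper bound follows from Nash's argument [17]. Replace $a$ by $\phi(|x|/R)a(x)$, where $\phi$ is a smooth compactly supported function equal to one near zero. This field has divergence bounded uniformly in $R\ge1$, because $\operatorname{div}a=-d$ and $|x\cdot a(x)|\le CV(x)$. Nonnegative solutions of either Kolmogorov equation therefore satisfy

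$$
\tfrac d{dt}\|u\|_1\le C\|u\|_1,\qquad\tfrac d{dt}\|u\|_2^2\le-\sigma_x^2\|\nabla u\|_2^2+C\|u\|_2^2 .
$$

Nash's inequality $\|u\|_2^{1+2/d}\le C\|\nabla u\|_2\|u\|_1^{2/d}$ bounds the $L^1\to L^2$ norms of both semigroups at time $T/2$, uniformly in $R$. By duality, the density at time $T$ is bounded uniformly in $R$. Let $R\to\infty$.

For the lower bound, fix $x,z$ and put $L=1+|x|+|z|$. Let $r(t)$ be piecewise linear, with values $|x|,0,|z|$ at times $0,T/2,T$. Solve $\dot u=r\,b(u)$ on the unit sphere, forwards from $x/|x|$ on $[0,T/2]$ and backwards from $z/|z|$ on $[T/2,T]$. Use any unit vector if $x$ or $z$ is zero.

The path $\varphi=ru$ joins $x$ to $z$, with $|\varphi|\le L$ and $|\dot\varphi-b(\varphi)|=|\dot r|\le CL$. Consequently,

$$
\psi_t:=\sigma_x^{-1}\big[a(\varphi_t+\sigma_xW_t)-\dot\varphi_t\big]\quad\text{satisfies}\quad|\psi_t|\le CL(1+|W_t|^2).
$$

Girsanov's theorem, with localisation, gives

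$$
K(x,E)=\mathbb E\big[\mathbf 1_E(z+\sigma_xW_T)\,e^{\ell}\big],\qquad\ell=\int_0^T\psi_t\cdot dW_t-\tfrac12\int_0^T|\psi_t|^2dt .
$$

Given $W_T=w$ with $|w|\le1$, the process $W$ is a Brownian bridge. Its drift $(w-W_t)/(T-t)$ has $L^2$ norm at most $C(T-t)^{-1/2}$, so $\mathbb E[\ell\mid W_T=w]\ge-CL^2$. Jensen's inequality gives the lower bound almost everywhere within distance $\sigma_x$ of $z$. Covering $\mathbb R^d$ by such balls and modifying $k(x,\cdot)$ on null sets proves (15).

It follows that Assumption 2 holds, that $\hat k\le C$, and that

$$
\kappa\le Cl^d,\qquad\gamma\ge\max\{e^{-Cl^2},\ c\alpha l^{-d}\},\qquad\Delta\ge\omega_l\ge e^{-Cl^2},\qquad\Lambda\le Cl^2. \tag{16}
$$

*Mixing time.* We use Harris's theorem in the form of [12]. Suppose that $V\ge1$ and $PV\le\lambda V+C_0$ with $\lambda<1$. Suppose also that $P(x,\cdot)\ge c_0\nu$ on $\{V\le R_0\}$, for a probability measure $\nu$, some $c_0>0$ and some $R_0>2C_0/(1-\lambda)$. Then

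$$
\|P^t(x,\cdot)-P^t(x',\cdot)\|\le Ce^{-ct}(V(x)+V(x')),
$$

with constants depending only on $\lambda,C_0,c_0,R_0$.

Conditioning on a sublevel set of $V$ cannot increase the mean of $V$. Hence $\hat KV\le e^{-T}V+C$, uniformly in $l$ and $\alpha$. Since $\hat k\ge k/2$ on $\mathcal C\times\mathcal C$, (15) supplies a uniform minorisation. Therefore

$$
\tau\le C\log l,\qquad\Delta\le C(\omega_l+\alpha)\log l. \tag{17}
$$

Part (a) follows from Theorem 2, (16), (17) and $\mathbb E\|\pi_n-\hat\pi_n\|\ge\mathbb P(X_n\notin\mathcal C)$.

*Discretisation.* For $x\in\mathcal C$, Girsanov's theorem and the moment bounds give

$$
\mathrm{KL}\big(K(x,\cdot)\,|\,K^h(x,\cdot)\big)\le\frac1{2\sigma_x^2}\int_0^T\mathbb E_x\big|a(X(t))-a(X(h\lfloor t/h\rfloor))\big|^2dt\le Cl^6h .
$$

The expectation is under the true diffusion, so no moments of the Euler scheme are needed. By the chain rule, conditioning both laws on $\mathcal C$ multiplies this bound by at most $1/K(x,\mathcal C)\le C$. Mixing both with the uniform law does not increase it. Hence $\beta\le Cl^3\sqrt h$. The acceptance probability $K^h(x,\mathcal C)$ is at least $c-Cl^3\sqrt h$.

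*Part (b).* On $\mathcal C$ we have $|m|\le l^C$, so $\chi\le C(1+l^C/\sigma_y)^{d_y}$. Thus $\Lambda\tau\rho\le l^CN_{\rm e}^{-1/2}$, and (4) becomes

$$
\mathcal E\le l^C\Big(e^{-cl^2}+\alpha+N_{\rm e}^{-1/2}+\frac1{\gamma N_{\rm e}}\Big).
$$

For $\alpha=0$, take $l^2$ to be a small multiple of $\log N_{\rm e}$, so that $\gamma\ge N_{\rm e}^{-1/2}$. For $\alpha=N_{\rm e}^{-1/2}$, take a large multiple, so that $e^{-cl^2}\le\alpha$, and use $\gamma\ge c\alpha l^{-d}$. In both cases the acceptance probability is bounded below once $N_{\rm e}$ is large.

*Part (c).* Let $f(x)=\mathbf 1\{|Y_1-m(x)|\le r\sigma_y\}$, so that $\mathbb E\pi_1(f)=\mathbb P(|U_1|\le r)$. The particles $\bar x_1^i$ are independent of $(X_1,U_1)$, and $X_1$ has a bounded density. A union bound gives

$$
\mathbb E\hat\pi_1^N(f)\le\mathbb P(|X_1|>r)+C_rN\sigma_y^{d_y}.
$$

Let $N\sigma_y^{d_y}\to0$ and then $r\to\infty$. $\square$

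### 5.6 Proof of Proposition 1

*(a)* Identify $j\in\mathbb Z$ with the unit cell centred at $j$, assigning half-integers to the cell nearer zero. Positions within cells are drawn uniformly and independently. Let $\pi_0=\nu$, where $\nu(j)=2^{-|j|}/3$, and put

$$
K(j,\cdot)=\nu\quad(j\le0),\qquad K(j,\cdot)=2^{-v_j}\nu+\tfrac12(1-2^{-v_j})(\delta_j+\delta_{-j})\quad(j\ge1).
$$

Take $\mathcal C^l=\{|j|\le l\}$.

Both $K$ and $\hat K$ send at least half of the mass to $\{j\le0\}$. Hence the marginals $p_n$ of the signal satisfy $p_n\ge\nu/2$. Likewise $\hat K^2\ge\frac12\nu(\cdot\mid\mathcal C^l)$, so $\tau\le4$. Induction on $p_n(j)\le\nu(j)+\frac12p_{n-1}(|j|)$ gives $p_n\le2\nu$.

Thus Assumption 2 holds and $\Delta\asymp2^{-l}$. Also $\gamma\ge2^{-v_l-l}/3$, so $\Lambda\le Cv_l$. By Theorem 2, it remains to prove $\mathcal B\ge cv_l2^{-l}$.

Let the observation be $\mathsf A$ if $|j|>l$, $\mathsf B$ if $j=-l$, and $\mathsf C$ otherwise. Perturb it so that state $l$ reports $\mathsf A$ with probability $u$, while every other error has probability $u^2$. Fix $n>v_l$ and let $u\downarrow0$.

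For $1\le t\le v_l/16$, let $E_t$ be the event that $Y_{1:n}$ ends with $\mathsf A$ followed by $t$ symbols $\mathsf C$. These events are disjoint. Considering paths through $-l-1$ at time $n-t$ gives, in the limit,

$$
\mathbb P(E_t)\ge\tfrac12\nu(-l-1)\big[1-2t\,\nu(|j|\ge l)\big]\ge2^{-l}/15 .
$$

After $\mathsf A$, the limiting constrained filter is concentrated on $l$. The path that stays at $l$ has weight at least $4^{-t}$. Paths that move to $-l$ are excluded by the data. All remaining paths have total weight at most $2t\,2^{-v_l}\le4^{-t}$. Hence $\hat\pi_n(l)\ge1/2$ on $E_t$.

Since $\mathbb E\pi_n(l)\le2\nu(l)$, we conclude that, for large $l$,

$$
\mathcal B\ge\lfloor v_l/16\rfloor\,2^{-l}/30-2\nu(l)\ge cv_l2^{-l}.
$$

*(b)* Consider

$$
dX=(Q-\lambda I)X\,dt+dW,\qquad Q=\begin{pmatrix}2&-1\\4&-2\end{pmatrix}.
$$

Since $Q^2=0$, the process is stable for every $\lambda>0$. Its transition over time $T$ is $\mathcal N(Ax,\Sigma)$, with $A=e^{-\lambda T}(I+TQ)$.

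At $\lambda=0$, we have $\Sigma^{-1}(A-I)\mathbf 1\to Q\mathbf 1=(1,2)^\top$ as $T\downarrow0$. Fix $T$ so that both entries exceed $1/2$. By continuity, there are $r\in(0,1)$ and $\lambda_0>0$ such that both entries of $\Sigma^{-1}(Ax-l\mathbf 1)$ are at least $l/2$ whenever $0\le\lambda\le\lambda_0$ and $x\in E_l:=[(1-r)l,l]^2$.

For such $x$, and with $w=z-l\mathbf 1$,

$$
\log\frac{k(x,z)}{k(x,l\mathbf 1)}=w^\top\Sigma^{-1}(Ax-l\mathbf 1)-\tfrac12w^\top\Sigma^{-1}w .
$$

This is at most $-rl^2/2$ on $\mathcal C^l\setminus E_l$, and at least $-C$ on $[l-1/l,l]^2$. Hence $\hat K(x,E_l^c)\le Cl^4e^{-rl^2/2}$ for $x\in E_l$. By symmetry, the same holds for $-E_l$. Therefore $\tau\ge e^{rl^2/3}$ for large $l$.

At $\lambda=0$, the conditional variance of the first coordinate after $s$ steps tends to infinity with $s$. Fix $s$, and then $\lambda\in(0,\lambda_0]$, so that this variance exceeds $4/r$. For large $l$, the true signal then lies outside $\mathcal C^l$ after $s$ steps with probability at least $e^{-rl^2/4}$, from any starting point. Thus

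$$
\Delta\ge1-\big(1-e^{-rl^2/4}\big)^{\lfloor(\tau-1)/s\rfloor}\longrightarrow1,
$$

and (3) completes the proof. $\square$

## 6 Conclusions

Under the hypotheses of [9], the error of the constrained PF has the order of the excluded posterior mass plus $N^{-1/2}$. Without those hypotheses, the worst-case bias is governed by the probability of violating the constraint within one mixing time. This gives time-uniform guarantees for a fully discretised filter of the stochastic Lorenz 96 model.

Some limitations remain. Theorems 2 and 3 average over well-specified data and use deterministic constraints, so they do not cover the data-driven barrier implementation of [8, 9]. In Corollary 1 the constants depend on the dimension, the order $\sqrt h$ is not claimed to be optimal, and the exponent $1/2$ is proved only for $\alpha>0$.
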